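# Independent Mechanisms Are Unique: Genericity Identifies the Hidden Layers of Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model can be split into layers in infinitely many ways, which fit the data equally well and disagree about interventions. Does independence of mechanisms single out the right ones? We prove that it does for shift interventions in quasi-periodic models, a nonparametric class closed under composition. Every such model factors in exactly one way into prime mechanisms arranged along a directed acyclic graph. A hidden layer is generic if and only if, up to a linear map, it is the state passed from an upstream part of this graph to the rest. Genericity was introduced as a weak substitute for identifiability, but here it implies identifiability. A single observational distribution determines the hidden layers of a deep nonlinear generator and its extrapolations, including those off the data manifold. For invertible models, the latent density may be unknown and the competing layers need not belong to any model class. The conclusions are stable when fit and genericity hold approximately on a bounded domain.

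## 1 Introduction

An intervention on a hidden layer of a generative model predicts a change in the world only if that layer corresponds to a real variable. Fitting the data cannot ensure this. If $X=f_2(f_1(Z))$, then $(\omega^{-1}\circ f_1,\,f_2\circ\omega)$ fits equally well for every invertible $\omega$.

Besserve et al. (2021) approached this problem through *Independence of Mechanisms* (IM) (Janzing and Schölkopf 2010). Given a group $\mathcal G$ of interventions, they call a solution *$\mathcal G$-equivalent* to the truth if it produces the same family of interventional distributions. This cannot be checked from data. They therefore propose to enforce *$\mathcal G$-genericity*, meaning that a contrast takes the same value on the fitted model as on average over its interventions. They show that equivalence implies genericity for suitable contrasts. Their proposal, however, needs the converse: a generic solution should extrapolate correctly.

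**We prove this converse for deep nonlinear models, from a single distribution and without auxiliary variables.** We take $\mathcal G$ to be the shifts of a hidden layer and use all local contrasts. Averaging over interventions requires a compact group, so we study mechanisms on which shifts act through a torus. These are the quasi-periodic maps.

The core result is a unique factorization theorem with no exceptional cases (Theorem 1). It yields a complete list of the generic solutions (Theorem 2), identification of the hidden layers (Corollaries 1 and 2), and a guarantee for approximate solutions (Theorem 3).

**Appendix.** All proofs are in App. A. The classical facts they use are stated in App. B.

**Related Work.** Genericity was introduced by Besserve et al. (2018) to unify criteria that orient a causal link between two *observed* variables (Janzing, Hoyer, and Schölkopf 2010; Janzing et al. 2012; Shajarisales et al. 2015). Nonlinear *latent* variables are not identifiable in general (Hyvärinen and Pajunen 1999). One remedy is to observe several environments (Khemakhem et al. 2020; Yi et al. 2026). Another is to restrict the decoder, for instance to piecewise affine maps of Gaussian mixtures (Kivva et al. 2022; Wu 2026) or through orthogonality of its Jacobian (Gresele et al. 2021; Buchholz, Besserve, and Schölkopf 2022).

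Results on intermediate layers usually restrict the competing factors, which are taken to be polynomials (Ritt 1922), layers with a fixed activation (Fefferman 1994), or near-isometries (Nelson et al. 2026). Closest in spirit are results that recover an inner map from the local regularity of a random outer map (Burdzy 1993; Anderes and Chatterjee 2009). Robinson (2015) factors signals through phase maps, without an independence condition. To our knowledge, no earlier result shows that IM selects the hidden layers within a class closed under composition.

Our proof borrows the uniqueness of orthogonal decompositions of lattices (Eichler 1952; Kneser 1954). It also solves, on tori, the functional equation that describes additive noise models valid in both directions (Hoyer et al. 2009).

## 2 Genericity in Quasi-periodic Models

### 2.1 Two Ripples: an Example

Let $V=Z+\frac12\sin Z$ and $X=V+\frac12\sin(\sqrt2\,V)$. Then $X=Z+D(Z,\sqrt2 Z)$, where
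$$D(\theta_1,\theta_2)=\tfrac12\sin\theta_1+\tfrac12\sin\!\big(\theta_2+\tfrac{\sqrt2}{2}\sin\theta_1\big).$$
Shifting $V$ by $g$ gives the generator $z\mapsto z+g+D(z,\sqrt2z+\sqrt2g)$. The two ripples now meet with a different relative phase. As $\sqrt2$ is irrational, nearly the same relative phase already occurs somewhere in the original model. Thus every patch of the extrapolated model resembles a patch of the observed one.

Now replace $V$ by $\omega^{-1}(V)$, for an arbitrary homeomorphism $\omega$ of $\mathbb R$. Theorem 2 shows that the resemblance survives only if the new hidden variable is an affine function of $Z$, of $V$, or of $X$.

### 2.2 Models and Their Solution Set

A torus is written $T=\mathfrak t/\Lambda$, with $\Lambda$ a full lattice in the vector space $\mathfrak t$. Vectors of $\mathfrak t$ are read modulo $\Lambda$ when needed. Integrals over compact groups use the Haar probability measure. A function on such a group is *reduced* if no nonzero translation leaves it invariant.

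**Definition 1.** A map $G:\mathbb R^k\to\mathbb R^n$ is *quasi-periodic* if
$$G(z)=Ez+D(\iota z),$$
where $E$ and $\iota:\mathbb R^k\to\mathfrak t$ are linear and $D:T\to\mathbb R^n$ is $C^1$.

This class contains residual networks with smooth periodic activations. Every $C^1$ map agrees with one of its members on any given compact set.

By passing to a subtorus and a quotient, we always take $\iota(\mathbb R^k)$ dense in $T$ and $D$ reduced. This representation is unique up to isomorphism, because $\theta\mapsto D(\iota\,\cdot+\theta)$ identifies $T$ with the uniform closure of the translates of $G-E$. The *hull* of $G$ is
$$\mathcal H(G)=\{z\mapsto Ez+D(\iota z+\theta)+c\;:\;\theta\in T,\ c\in\mathbb R^n\}.$$
It is the closure of the set of maps $G(z_0+\cdot)+c$ under locally uniform convergence.

A *candidate* is a triple of continuous maps $f_0:\mathbb R^k\to\mathbb R^n$, $f_1:\mathbb R^k\to\mathbb R^m$ and $f_2:\mathbb R^m\to\mathbb R^n$, with any width $m$. Its *extrapolations* are
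$$G^g(z)=f_0(z)+f_2(f_1(z)+g),\qquad g\in\mathbb R^m. \tag{1}$$
It is a *solution* if $G^0=G$. This covers two settings.

- **Generators.** Here $f_0=0$ and $X=f_2(f_1(Z))$.
- **Densities.** Here $G=\log p$ is the log-density of the data and $f_1$ is an invertible encoder. The latent log-density is $f_2=\log q$, and $f_0=\log|\det df_1|$.

We choose origins and additive constants so that $G,f_0,f_1,f_2$ vanish at $0$. A candidate is *admissible* if at least one of the following holds:

1. $f_1$ is onto.
2. $f_2$ is quasi-periodic and the values of $f_1$ span $\mathbb R^m$.

The first case includes every factorization of an invertible model into homeomorphisms. The second allows hidden layers wider than the input.

### 2.3 Genericity under Shifts

**Definition 2.** A solution is *generic* if $G^g\in\mathcal H(G)$ for every $g$.

This condition does not refer to the true layers. To relate it to generic ratios, call *local contrast* any functional
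$$\varphi(G)=\lim_{R\to\infty}\ \operatorname*{average}_{|z|\le R}\ \phi\big(G(z+\cdot)-G(z)\big),$$
where $\phi$ is positive, bounded, and continuous for locally uniform convergence. If $f_2$ is quasi-periodic, shifts act on it, modulo constants, through its torus. We write $\mathbb E_g$ for the Haar average over that torus.

**Proposition 1.** *A solution with quasi-periodic $f_0,f_1,f_2$ is generic if and only if $\varphi(G)/\mathbb E_g\,\varphi(G^g)=1$ for every local contrast. It suffices to check the contrast given by $\phi=1+\operatorname{dist}(\cdot,\mathcal H(G))$, for any bounded metric of locally uniform convergence.*

## 3 How Genericity Determines the Hidden Layers

### 3.1 Unique Factorization into Prime Mechanisms

**Definition 3.** A subtorus $H\subset T$ is a *cut* of $D$ if, for each $\theta\in T$, there are $\rho_H(\theta)\in H$ and a vector $P_H(\theta)$ such that
$$D(\theta+h)=P_H(\theta)+D(\rho_H(\theta)+h)\qquad\text{for all }h\in H. \tag{2}$$
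A reduced function on a nonzero torus $T$ is *prime* if its only cuts are $0$ and $T$.

**Theorem 1.** *Let $D:T\to\mathbb R^n$ be $C^1$ and reduced, with $D(0)=0$. There are a splitting $T=T_1\times\dots\times T_r$ and $C^1$ maps $D_i:T_i\to\mathbb R^n$ and $\gamma_{ji}:T_i\to\mathfrak t_j$ for $i<j$, all vanishing at $0$, such that*
$$y_j=\theta_j+\sum_{i<j}\gamma_{ji}(y_i),\qquad D(\theta)=\sum_{j}D_j(y_j), \tag{3}$$
*and every mechanism $M_i=(D_i,(\gamma_{ji})_{j})$ is prime. With the convention $\gamma_{ji}=0$ for $i\ge j$, the subtori and the mechanisms are unique up to renumbering.*

Equation (3) is a structural causal model. Its graph $\Gamma$ has an edge $i\to j$ when $\gamma_{ji}\not\equiv0$, and it is determined by $G$ alone.

### 3.2 Characterization of the Generic Solutions

Call a set $U$ of nodes *closed* if it contains all its descendants in $\Gamma$. Put $H_U=\prod_{j\in U}T_j$ and $\mathfrak h_U=\bigoplus_{j\in U}\mathfrak t_j$. Running only the mechanisms outside $U$, at $\theta=\iota z$, produces the state
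$$x_U(z)=Ez+\sum_{i\notin U}D_i(y_i)\in\mathbb R^n,\qquad \eta_U(z)=\Big((\iota z)_j+\sum_{i\notin U}\gamma_{ji}(y_i)\Big)_{j\in U}\in\mathfrak h_U .$$

**Theorem 2.** *Let $G$ be quasi-periodic. An admissible solution is generic if and only if there are a closed set $U$ and linear maps $B:\mathbb R^m\to\mathbb R^n$ and $C:\mathbb R^m\to\mathfrak h_U$ such that*
$$f_0+Bf_1=x_U,\qquad Cf_1=\eta_U,\qquad f_2(v)=Bv+D(Cv)\ \text{ for all }v\in\mathbb R^m. \tag{4}$$
*In that case $G^g(z)=Ez+Bg+D(\iota z+Cg)$. For generators, the family $\{G^g:g\in\mathbb R^m\}$ depends only on $U$.*

Genericity thus leaves only finitely many extrapolated classes, one for each closed set. No layer is assumed injective.

### 3.3 Genericity Implies $\mathcal G$-equivalence

**Model 1.** Let $V_0=z\in\mathbb R^k$ and
$$V_\ell=B_\ell V_{\ell-1}+Q_\ell(W_\ell V_{\ell-1})\in\mathbb R^{m_\ell},\qquad \ell=1,\dots,L,$$
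where $Q_\ell$ is $C^1$ on $\mathbb R^{N_\ell}/\mathbb Z^{N_\ell}$ and $Q_\ell(0)=0$. Assume:

- **(A1)** The rows of all the matrices $W_\ell B_{\ell-1}\cdots B_1$ are jointly linearly independent over $\mathbb Q$.
- **(A2)** Each $Q_\ell$ is prime.
- **(A3)** Each $B_\ell$ is injective, the values of $V_\ell$ span $\mathbb R^{m_\ell}$, and $W_{\ell+1}Q_\ell\not\equiv0$ for $\ell<L$.

We write $f^*_{>\ell}$ for the composition of the layers after $\ell$. Assumption (A1) expresses IM: the frequencies of the layers are not tuned to each other.

**Proposition 2.** *(i) Suppose the rows in (A1) are rationally independent within each layer. Then (A1) holds after replacing each $W_\ell$ by $s_\ell W_\ell$, for almost all scale factors $(s_\ell)$.*

*(ii) A reduced $C^1$ function $Q$ on $\mathbb R^N/\mathbb Z^N$ is prime if $N=1$. For general $N$, it is prime whenever $\int dQ^\top dQ$ avoids a fixed countable union of proper subspaces of the symmetric matrices.*

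Part (i) is a nonlinear counterpart of the scale independence of Besserve et al. (2021). Assumption (A2) fixes the resolution at which layers are counted. A layer of parallel periodic neurons violates it, and Theorem 1 then separates the individual neurons.

**Corollary 1.** *In Model 1, let $Z\sim\mathcal N(0,I_k)$ and suppose $z\mapsto V_L(z)$ is bi-Lipschitz. Let $(f_1,f_2)$ be an admissible generator with a quasi-periodic bi-Lipschitz composite, such that $f_2(f_1(Z))$ has the law of $V_L(Z)$. If $(f_1,f_2)$ is generic, then there are $\ell\in\{0,\dots,L\}$, an orthogonal matrix $O$ and a linear surjection $A$ with*
$$Af_1(Oz)=V_\ell(z),\qquad f_2=f^*_{>\ell}\circ A.$$
*In particular, $f_2(f_1(Z)+g)$ has the law of $f^*_{>\ell}(V_\ell(Z)+Ag)$ for every $g$. Conversely, every true layer is generic.*

The map $A$ is invertible unless $f_2$ ignores some direction of its input. The cases $\ell=0$ and $\ell=L$ are the trivial solutions, whose hidden layer stores the input or the output. For $L=2$, every other generic solution is $\mathcal G$-equivalent to the truth.

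When $m_\ell>k$, the data visit only a null set of hidden states. Even so, the downstream mechanism is identified on the whole hidden space.

### 3.4 Unknown Latent Density

Corollary 1 uses the Gaussian prior to identify the composite map. For invertible models, IM can take over that role too. We work with *density profiles*, which are positive continuous functions on $\mathbb R^n$ given up to a constant factor. A profile defines a probability density on each bounded window.

**Model 2.** Read Model 1 as an encoder with input $x$ and all widths equal to $n$. Let each $Q_\ell$ be $C^2$, with $B_\ell+dQ_\ell(y)W_\ell$ invertible for all $y$. The layers are then proper local diffeomorphisms of $\mathbb R^n$, hence diffeomorphisms. The latent profile is $q^*(v)=\exp Q_{L+1}(W_{L+1}v)$, with $Q_{L+1}$ a prime scalar $C^1$ function and $W_{L+1}$ injective. Assume (A1) with $\ell=L+1$ included. We observe
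$$p(x)=q^*(V_L(x))\,|\det dV_L(x)|.$$

**Corollary 2.** *In Model 2, let $f_1$ be any $C^1$ diffeomorphism of $\mathbb R^n$, and define $q$ by $p=(q\circ f_1)\,|\det df_1|$. Suppose this solution is generic and $\log q$ has a constant derivative in no nonzero direction. Then $f_1$ is an invertible affine function of $V_\ell$ for some $\ell\in\{0,\dots,L\}$. Conversely, every $V_\ell$ has both properties.*

The true latent variable $V_L$ is the one among these solutions whose log-profile has the torus of smallest dimension. Its coordinates need not be statistically independent.

## 4 Enforcing Genericity during Learning

Genericity should be tested against the region where the model has been fitted. Proposition 2(i) shows why: an arbitrarily small rescaling can make two layers independent, with an effect that becomes visible only far from the data.

Let $\widehat G^g$ denote the extrapolations of a candidate. We say that it *passes the $(\delta,R)$-test* if both of the following hold:

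1. $|\widehat G^0(z)-G(z)|\le\delta$ for $|z|\le R+1/\delta$.
2. For each $|g|\le1/\delta$, there are $|z_0|\le R$ and $c\in\mathbb R^n$ with $|\widehat G^g(z)-\widehat G^0(z_0+z)-c|\le\delta$ for $|z|\le1/\delta$.

**Theorem 3.** *Let $G$ be quasi-periodic. Let $\mathcal K$ be a set of admissible candidates that is compact for locally uniform convergence.*

*(i) For each $\varepsilon>0$ there is $\delta>0$ with the following property. If a member of $\mathcal K$ passes the $(\delta,R)$-test for some $R$, then its layers and extrapolations are within $\varepsilon$ of those of an admissible generic solution, at all arguments and shifts of norm at most $1/\varepsilon$.*

*(ii) For each $\delta>0$ there is $R$ such that every generic solution passes the $(\delta,R)$-test.*

For example, $\mathcal K$ may consist of all pairs of homeomorphisms of $\mathbb R^n$ that fix $0$ and satisfy a given bi-Lipschitz bound. The guarantee does not depend on the optimizer, so it also covers training subject to the SGD drift described by Besserve et al. (2021). For generators, the first test condition compares maps. For densities, it compares log-densities and involves no latent labels.

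**Conclusion.** For quasi-periodic models, genericity determines the hidden mechanisms, their causal graph and their extrapolations. The theory covers deterministic layers and shift interventions, and (A1) requires skip connections. The tolerance in Theorem 3 is not explicit, and we give no sample complexity bound.

Some restriction on the mechanisms is needed for uniqueness. If $u,u'$ are independent copies of a centered stationary Gaussian field, then
$$u=\cos\alpha\,(u\cos\alpha+u'\sin\alpha)+\sin\alpha\,(u\sin\alpha-u'\cos\alpha)$$
splits $u$ into two independent fields for every $\alpha$. Which other mechanisms factor uniquely remains open.

## Ethical Impact

This work is theoretical. Its guarantees depend on the mechanisms being independent, which may fail in systems whose parts were designed or selected together. Predictions used for consequential decisions should still be validated experimentally.

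---

# Technical Appendix

## A Proofs of main text results

We repeatedly use two observations about a reduced function $D$.

- If two translates of $D$ differ by a constant, integration shows that the constant is zero. The two translations are then equal.
- If $D$ is $C^1$ on a torus and $\partial_\xi D\equiv0$, then $\xi=0$.

### A.1 Proof of Proposition 1

Write $f_2(v)=Bv+Q(\kappa v)$, with torus $S$. Let $(T',\iota')$ be the torus and frequency map of $(f_0,f_1)$, and let $A$ be the linear part of $f_1$. For $s\in S$, put
$$G_s=f_0+Bf_1+Q(\kappa f_1+s),$$
so that $G^g=G_{\kappa g}+Bg$.

The patch $G_s(z+\cdot)-G_s(z)$ is a continuous function $\Xi$ of $(\iota'z,\kappa Az+s)\in T'\times S$. Let $K$ be the closure of $\{(\iota'z,\kappa Az)\}$. By (B1),
$$\varphi(G_s)=\int_K\phi\big(\Xi(w+(0,s))\big)\,dw .$$

If the solution is generic, every $G_s$ lies in the closed set $\mathcal H(G)$. By (B1) on $T$, each local contrast is constant on $\mathcal H(G)$. All ratios therefore equal one.

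Conversely, take $\phi=1+\operatorname{dist}(\cdot,\mathcal H(G))$, so that $\varphi(G)=1$. If the ratio is one, the continuous integrand equals one for all $w$ and $s$. At $w=0$ this gives $G_s\in\mathcal H(G)$. ∎

### A.2 The cuts form a lattice

In this subsection $D$ is reduced and $C^1$ on $T=\mathfrak t/\Lambda$.

**Lemma 1.** *Let $H$ be a cut.*

*(a) The restriction $D|_H$ is reduced, and $\rho_H,P_H$ are unique and $C^1$. Moreover $\rho_H=\pi_H+\gamma_H$, where $\pi_H$ is a homomorphism projecting $T$ onto $H$ and $\gamma_H:T\to\mathfrak h$. The map $M_H=(P_H,\gamma_H)$ is $H$-invariant and vanishes at $0$.*

*(b) The projections $\pi_H$ of all cuts commute.*

*(c) If $J\subset H$ is another cut, then $M_J=(P_H,\pi_J\gamma_H)+M_J\circ\rho_H$.*

*Proof.* (a) Put $Q=D|_H$ and drop the subscript $H$. By (2), a translation fixing $Q$ fixes $D$, so $Q$ is reduced. Hence $\rho$ and $P$ are unique. Uniqueness gives $\rho(0)=0$ and $P(0)=0$, as well as
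$$\rho(\theta+h)=\rho(\theta)+h,\qquad P(\theta+h)=P(\theta)\qquad(h\in H).$$

For a nontrivial character $\chi$ of $H$,
$$\widehat Q(\chi)\,\chi(\rho(\theta))=\int_H D(\theta+h)\,\overline{\chi(h)}\,dh .$$
So $\chi\circ\rho$ is $C^1$ whenever $\widehat Q(\chi)\ne0$. These characters generate the dual of $H$ by (B2). Thus $\rho$ is $C^1$, and so is $P=D-D\circ\rho$.

Write $\rho=\pi+\gamma$ as in (B3). For $\eta\in\mathfrak h$, equivariance and continuity give $\gamma(\theta+\eta)-\gamma(\theta)=\eta-\pi\eta$. The left side is bounded and the right side is linear in $\eta$, so both vanish.

(b) The form $\langle\xi,\eta\rangle=\int_T\partial_\xi D\cdot\partial_\eta D$ is an inner product on $\mathfrak t$. Differentiate (2) in $\theta$ along $\xi$, and separately in $h$ along $\eta\in\mathfrak h$. Since $\int_H\partial_\eta Q=0$,
$$\int_H\partial_\xi D(\theta+h)\cdot\partial_\eta D(\theta+h)\,dh=\int_H\partial_{d\rho_\theta\xi}Q\cdot\partial_\eta Q .$$
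Integrating over $\theta$ and using $\int_T d\rho=\pi$ gives $\langle\xi,\eta\rangle=\int_H\partial_{\pi\xi}Q\cdot\partial_\eta Q$. Hence $\ker\pi\perp\mathfrak h$. So $\pi$ is an *orthogonal* projection that maps $\Lambda$ into itself.

We finish with Kneser's argument. Call a nonzero vector of $\Lambda$ irreducible if it is not the sum of two nonzero orthogonal vectors of $\Lambda$. By induction on length, the irreducible vectors generate $\Lambda$. If $x$ is irreducible, the splitting $x=\pi x+(x-\pi x)$ forces $\pi x\in\{0,x\}$. All the projections therefore share a spanning set of eigenvectors, and they commute.

(c) Apply (2) first for $H$ and then for $J$. Uniqueness gives $P_J=P_H+P_J\circ\rho_H$ and $\rho_J=\rho_J\circ\rho_H$. Since $\pi_J\pi_H=\pi_J$, the second identity says that $\gamma_J=\pi_J\gamma_H+\gamma_J\circ\rho_H$ modulo $\Lambda$. Both sides are continuous and vanish at $0$, so they are equal. ∎

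The next lemma rules out two mechanisms that each appear to drive the other.

**Lemma 2.** *Let $s$ and $t$ range over tori $T_s$ and $T_t$. Let $\alpha:T_s\to\mathfrak t_t$, $\beta:T_t\to\mathfrak t_s$ and the real functions $p_1,q_1,p_2,q_2$ be $C^1$, with*
$$p_1(s)+q_1(t+\alpha(s))=p_2(t)+q_2(s+\beta(t)).$$
*Then $d\beta(t)^\top\nabla q_2(u)=0$ for all $t\in T_t$ and $u\in T_s$.*

*Proof.* Fix Euclidean structures on both tori. Let $w_s,w_t$ be the partial gradients of the common value. Then
$$w_s=\nabla q_2(s+\beta(t))=\nabla p_1(s)+d\alpha(s)^\top w_t, \tag{5}$$
$$w_t=\nabla q_1(t+\alpha(s))=\nabla p_2(t)+d\beta(t)^\top w_s. \tag{6}$$
Put $\mu=\int|\nabla q_1|^2$. For every $s$, we have $\int w_t\,dt=0$ and $\int|w_t|^2dt=\mu$. Define the convex function
$$\psi(y)=\int|\nabla p_2(t)+d\beta(t)^\top y|^2\,dt .$$
Integrate the square of (6), substituting $u=s+\beta(t)$ for each fixed $t$. This gives
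$$\int\psi(\nabla q_2(u))\,du=\mu. \tag{7}$$

Let $K$ be the range of $\nabla q_2$. It is compact, and it contains $0$ because $q_2$ has a maximum. The maximum of $\psi$ on the convex hull of $K$ is attained at an extreme point $y^*$, which lies in $K$.

The map $(s,t)\mapsto(s+\beta(t),t+\alpha(s))$ is homotopic to the identity, hence onto. So there is a point $(s^*,t^*)$ at which $w_s=y^*$ and $w_t=0$. By (5),
$$y^*=\nabla p_1(s^*)=\int w_s(s^*,t)\,dt .$$
The integrand is continuous with values in $K$, and $y^*$ is extreme. Hence $w_s(s^*,t)=y^*$ for all $t$. Now (6) gives $\psi(y^*)=\int|w_t(s^*,t)|^2dt=\mu$.

Thus $\psi\le\mu$ on $K$. By (7) and continuity, $\psi=\mu$ on $K$, and in particular $\psi(0)=\mu$. Finally, expand the square in (7) and use $\int\nabla q_2=0$:
$$\mu=\psi(0)+\iint|d\beta(t)^\top\nabla q_2(u)|^2\,dt\,du .$$
The last integral must vanish. ∎

**Lemma 3.** *If $H$ and $H'$ are cuts, then so are $H\cap H'$ and $H+H'$. Moreover $\rho_H(H')\subset H'$.*

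*Proof.* The commuting projections $\pi_H,\pi_{H'}$ split $T$ into four subtori, with coordinates $(a,s,t,b)$, such that
$$H=\{(0,0,t,b)\},\qquad H'=\{(0,s,0,b)\},\qquad J:=H\cap H'=\{(0,0,0,b)\}.$$
By Lemma 1(a), the $t$-coordinate of $\rho_H$ is $t+\alpha(a,s)$ and the $s$-coordinate of $\rho_{H'}$ is $s+\beta(a,t)$. Here $\alpha$ and $\beta$ are vector-valued, $C^1$, and vanish at the origin.

*Intersection.* Write $\theta\sim\theta'$ if the functions $D(\theta+\cdot)$ and $D(\theta'+\cdot)$ on $J$ are translates of each other up to an additive constant. This is an equivalence relation that ignores the $b$-coordinate. By (2) for $H$ and for $H'$,
$$(0,0,t+\alpha(a,s),0)\ \sim\ (a,s,t,b)\ \sim\ (0,s+\beta(a,t),0,0).$$
The map $(s,t)\mapsto(s+\beta(0,t),t+\alpha(0,s))$ is onto, so $(0,0,u,0)\sim0$ for every $u$. Hence every point is equivalent to $0$, which says that $J$ is a cut.

*Sum.* Regard $M_J$ as a function of $(a,s,t)$. Lemma 1(c), applied to $H$ and to $H'$, gives
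$$M_J(a,s,t)=p_1(a,s)+q_1(t+\alpha(a,s))=p_2(a,t)+q_2(s+\beta(a,t)),$$
where $q_1(t)=M_J(0,0,t)$ and $q_2(s)=M_J(0,s,0)$. Also, by (2),
$$D(a,s,t,b)=P_J(a,s,t)+D\big(0,0,0,b+\gamma_J(a,s,t)\big). \tag{8}$$

If $\partial_\xi q_2\equiv0$, then $\partial_\xi M_J\equiv0$, so $\partial_\xi D\equiv0$ by (8), and $\xi=0$. Applying Lemma 2 to each component of $M_J$, with $a$ fixed, therefore shows that $\beta$ does not depend on $t$. By symmetry, $\alpha$ does not depend on $s$. In particular $\alpha(0,s)=0$, which gives $\rho_H(H')\subset H'$.

The difference $M_J-q_1(t+\alpha(a))-q_2(s+\beta(a))$ now depends on neither $s$ nor $t$. Call it $(P_0(a),\gamma_0(a))$. It vanishes at $a=0$, so
$$M_J(a,s,t)=(P_0(a),\gamma_0(a))+M_J\big(0,s+\beta(a),t+\alpha(a)\big).$$
Substituting in (8),
$$D(a,s,t,b)=P_0(a)+D\big(0,\,s+\beta(a),\,t+\alpha(a),\,b+\gamma_0(a)\big).$$
Thus $H+H'$ is a cut. ∎

### A.3 Proof of Theorem 1

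**Lemma 4.** *Let $D$ be given by a system (3) with prime mechanisms vanishing at $0$. Then $D$ is reduced, and its cuts are exactly the $H_U$ with $U$ closed. For these cuts,*
$$P_{H_U}(\theta)=\sum_{i\notin U}D_i(y_i),\qquad \rho_{H_U}(\theta)=\Big(\theta_j+\sum_{i\notin U}\gamma_{ji}(y_i)\Big)_{j\in U}. \tag{9}$$

*Proof.* If $U$ is closed, the $y_i$ with $i\notin U$ depend only on the coordinates outside $U$, and they vanish on $H_U$. Substitution in (3) then verifies (2) with the maps (9).

Put $H_j=\prod_{l>j}T_l$ and $\gamma_j=(\gamma_{lj})_{l>j}$. As a special case,
$$D(y+h)=D_j(y)+D(h+\gamma_j(y)),\qquad y\in T_j,\ h\in H_j. \tag{10}$$

We show by downward induction that each $D|_{H_j}$ is reduced. Suppose this holds for $j$, and let $y_0+h_0\in T_j\times H_j$ fix $D|_{H_{j-1}}$. By (10), for all $y$,
$$D_j(y+y_0)=D_j(y),\qquad h_0+\gamma_j(y+y_0)-\gamma_j(y)=0\ \text{ in }H_j.$$
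The continuous map $\gamma_j(\cdot+y_0)-\gamma_j$ takes values in a discrete set and has mean zero, so it vanishes. Hence $h_0=0$ and $y_0$ fixes $M_j$, so $y_0=0$. Thus $D$ is reduced. By (9), each $\pi_{H_U}$ is a coordinate projection.

Now let $H$ be any cut. Since $\pi_H$ commutes with every $\pi_{H_j}$, we have $H=\prod_jK_j$ for subtori $K_j\subset T_j$. By Lemma 3,
$$\widetilde H=(H\cap H_{j-1})+H_j=K_j\times H_j$$
is a cut. Apply Lemma 1(c) to $H_j\subset\widetilde H$ at the point $y+h$, with $y\in T_j$ and $h\in K_j$. The map $M_{H_j}$ is $H_j$-invariant and equals $M_j$ on $T_j$. We obtain
$$M_j(y+h)=c(y)+M_j(y'+h),$$
where $c(y)$ does not depend on $h$ and $y'$ is the $K_j$-component of $\rho_{\widetilde H}(y)$. So $K_j$ is a cut of $M_j$, and primality gives $K_j\in\{0,T_j\}$. Hence $H=H_U$ for some set $U$.

If $i\in U$ and $y\in T_i$, Lemma 3 gives $\gamma_i(y)=\rho_{H_i}(y)\in H$. By continuity, $\gamma_{ji}\equiv0$ for $j\notin U$. So $U$ is closed. ∎

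*Existence.* Choose a maximal chain of cuts $T=H_0\supsetneq\dots\supsetneq H_r=0$. Put $T_j=H_{j-1}\cap\ker\pi_{H_j}$, so that $H_{j-1}=T_j\times H_j$. Let $M_j=(D_j,\gamma_j)$ be the restriction of $M_{H_j}$ to $T_j$. Then (2) gives (10), and iterating (10) gives (3).

A translation fixing $M_j$ fixes $D|_{H_{j-1}}$ by (10), so $M_j$ is reduced. If $K$ is a cut of $M_j$, then (10) shows that $K\times H_j$ is a cut of $D|_{H_{j-1}}$. By (2) for $H_{j-1}$, it is also a cut of $D$. Maximality of the chain forces $K\in\{0,T_j\}$. Thus $M_j$ is prime.

*Uniqueness.* Take any representation (3) with prime mechanisms. By Lemma 4, the projections onto the $T_j$ are the atoms of the Boolean algebra generated by the projections $\pi_H$ of all cuts. So $D$ determines the $T_j$.

The smallest cut containing $T_i$ is $T_i\times H_U$, where $U$ is the set of strict descendants of $i$. So $D$ determines $U$. By (9), $M_i$ is the restriction of $M_{H_U}$ to $T_i$, with zero components outside $U$. So $D$ determines $M_i$. ∎

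### A.4 Proof of Theorem 2

Suppose (4) holds. By (2) and (9),
$$G^g(z)=x_U(z)+Bg+D(\eta_U(z)+Cg)=Ez+Bg+D(\iota z+Cg),$$
so the solution is generic. If $f_0=0$, the range of $(B,C)$ is the span of the values of $(x_U,\eta_U)$, because the values of $f_1$ span $\mathbb R^m$. The family $\{G^g\}$ therefore depends only on $U$.

Conversely, take a generic admissible solution. For each $g$ there are $\theta_g\in T$ and $c_g\in\mathbb R^n$ with
$$f_0(z)+f_2(f_1(z)+g)=Ez+D(\iota z+\theta_g)+c_g\qquad\text{for all }z. \tag{11}$$

**Step 1: $f_2$ is linear plus almost periodic.** We claim that $f_2(v)=Bv+Q(\kappa v)$. Here $S$ is a compact connected metrizable abelian group, $\kappa:\mathbb R^m\to S$ is a continuous homomorphism with dense image, and $Q:S\to\mathbb R^n$ is continuous and reduced.

If $f_2$ is quasi-periodic this holds by definition, so suppose $f_1$ is onto. For each $v$, choose $z(v)$ with $f_1(z(v))=v$. Subtracting the identity $G^0=G$ from (11) gives
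$$f_2(v+g)-f_2(v)=D(\iota z(v)+\theta_g)-D(\iota z(v))+c_g. \tag{12}$$
Comparing with $v=0$ shows that $f_2(v+g)-f_2(v)-f_2(g)$ is bounded. By (B4), $u=f_2-B$ is bounded for some linear $B$. The constants $c_g-Bg$ are then bounded as well.

The functions $v\mapsto D(\iota z(v)+\theta)$, for $\theta\in T$, form a compact set in the supremum norm. By (12), the translates of $u$ are relatively compact in that norm. The claim follows from (B5).

**Step 2: passing to the compact groups.** Put $p=f_0+Bf_1-E$. Equation (11) extends, by density of $\kappa(\mathbb R^m)$ and compactness of $T$, to
$$p(z)+Q(\kappa f_1(z)+s)=D(\iota z+\Psi(s))+c(s),\qquad s\in S. \tag{13}$$
The pair $(\Psi(s),c(s))$ is unique because $D$ is reduced. It is bounded and has a closed graph, so it is continuous in $s$.

Integrating (13) over $s$ shows that $p=P\circ\iota$ for a $C^1$ function $P$ on $T$. Integrating against a nontrivial character $\chi$ of $S$ gives
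$$\widehat Q(\chi)\,\chi(\kappa f_1(z))=\int_S\big(D(\iota z+\Psi(s))+c(s)\big)\,\overline{\chi(s)}\,ds .$$
If $\widehat Q(\chi)\neq0$, it follows that $\chi(\kappa f_1(z))=\sigma_\chi(\iota z)$ for a $C^1$ map $\sigma_\chi$ from $T$ to the unit circle. By (B2), the same holds for every character.

By density, $\chi\mapsto\sigma_\chi$ is multiplicative. It therefore defines a continuous map $\sigma:T\to S$ with $\chi\circ\sigma=\sigma_\chi$ and $\sigma\circ\iota=\kappa f_1$. Equation (13) becomes
$$\Phi(\theta,s):=P(\theta)+Q(\sigma(\theta)+s)=c(s)+D(\theta+\Psi(s)), \tag{14}$$
with $\Phi(\cdot,0)=D$ and $\Phi(0,\cdot)=Q$.

**Step 3: $S$ is a torus and $Q$ is $C^1$.** Again only the case of surjective $f_1$ needs proof. Write $\chi(\kappa v)=e^{i\lambda\cdot v}$. If $\sigma_\chi$ is null-homotopic, it has a continuous logarithm on $T$, so $\lambda\cdot f_1$ is bounded. Surjectivity then gives $\lambda=0$, that is, $\chi=1$.

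Sending $\chi$ to the homotopy class of $\sigma_\chi$ thus embeds the dual of $S$ in $\mathbb Z^{\dim T}$. Hence $S$ is a torus, $\sigma$ is $C^1$, and the linear part of $\sigma$ is onto.

Choose a subtorus of $T$ on whose tangent space this linear part is invertible. The restriction of $\sigma$ to it has nonzero degree, so by (B3) it is a local $C^1$ diffeomorphism near some point $\theta_0$. For each $s$, equation (14) shows that $Q(\sigma(\cdot)+s)$ is $C^1$. So $Q$ is $C^1$ near $\sigma(\theta_0)+s$, hence everywhere.

**Step 4: two cuts of one function.** Let $\overline T$ be the quotient of $T\times S$ by the group of translations that fix $\Phi$. Then $\Phi$ is a reduced $C^1$ function on the torus $\overline T$. Since $D$ and $Q$ are reduced, $T$ and $S$ embed as subtori of $\overline T$, and $T+S=\overline T$.

The two expressions in (14) say that $S$ and $T$ are both cuts of $\Phi$, with $\rho_S=\sigma$ and $P_S=P$ on $T$. Lemma 3 gives $\sigma(T)\subset S\cap T$.

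Suppose $S\cap T\neq S$. Then some nontrivial character $\chi$ of $S$ is trivial on $\sigma(T)$. This means $e^{i\lambda\cdot f_1}\equiv1$ with $\lambda\ne0$, so $\lambda\cdot f_1\equiv0$ by continuity. That is impossible, because the values of $f_1$ span $\mathbb R^m$.

Hence $S\subset T=\overline T$ and $\Phi=D$. So $S$ is a cut of $D$, and $Q=D|_S$. By Lemma 4, $S=H_U$ for a closed set $U$.

Lift $\kappa$ to a linear map $C:\mathbb R^m\to\mathfrak h_U$. Then $f_2(v)=Bv+D(Cv)$. The identity $p=P_{H_U}\circ\iota$ reads $f_0+Bf_1=x_U$. The identity $\kappa f_1=\rho_{H_U}\circ\iota$ says that $Cf_1=\eta_U$ modulo the lattice. Both sides are continuous and vanish at $0$, so they are equal. ∎

### A.5 Proof of Proposition 2

(i) A violation of (A1) has the form $\sum_\ell s_\ell\,n_\ell^\top W_\ell B_{\ell-1}\cdots B_1=0$, with integer vectors $n_\ell$ not all zero. By hypothesis, each such equation defines a proper subspace of scale factors. There are countably many of them.

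(ii) By the proof of Lemma 1(b), a cut other than $0$ and the whole torus gives an integer idempotent $\pi\ne0,I$ with $\pi^\top\Sigma=\Sigma\pi$, where $\Sigma=\int dQ^\top dQ$. For each such $\pi$, this is a proper linear condition on symmetric matrices. There are countably many such $\pi$, and none if $N=1$. ∎

### A.6 Proof of Corollary 1

*The composite is identified.* Write $G=f_2\circ f_1$ and $G^*=V_L$. This part does not use the normalization $G(0)=0$. Both maps are proper $C^1$ embeddings whose image is the support of the output law. So $\omega=G^{-1}\circ G^*$ is a bi-Lipschitz $C^1$ diffeomorphism preserving $\mathcal N(0,I_k)$. By change of variables,
$$|\omega(z)|^2-|z|^2=2\log|\det d\omega(z)|,$$
which is bounded.

The linear part $E$ of $G$ is injective, and $E\omega(z)-E^*z$ is bounded. So $\omega$ is within bounded distance of a linear map $O$, which must be orthogonal. Replacing $f_1$ by $f_1\circ O$ preserves admissibility and genericity. We may thus assume $E=E^*$ and $\omega(z)=z+u(z)$, with both $u(z)$ and $z\cdot u(z)$ bounded.

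Fix $z,e\in\mathbb R^k$. By compactness, there are integers $r_j\to\infty$ such that the image of $r_je$ tends to $0$ in the tori of both $G$ and $G^*$. Then
$$G(\omega(z+r_je))=G^*(z)+r_jEe+o(1)=G(\omega(z)+r_je)+o(1).$$
Since $G$ is bi-Lipschitz, $u(z+r_je)\to u(z)$. Boundedness of $(z+r_je)\cdot u(z+r_je)$ now forces $e\cdot u(z)=0$. Hence $u=0$ and $G=G^*$.

*The layers are identified.* Unrolling Model 1 gives (3), with $y_j=W_jV_{j-1}$ and
$$(\iota z)_j=W_jB_{j-1}\cdots B_1z,\qquad D_i=B_L\cdots B_{i+1}Q_i,\qquad \gamma_{ji}=W_jB_{j-1}\cdots B_{i+1}Q_i .$$
The image of $\iota$ is dense by (A1) and (B1). Each $M_i$ is an injective linear image of $Q_i$, so it is prime. By Lemma 4, $D$ is reduced, and this is the factorization of Theorem 1.

By (A3), $\Gamma$ contains every edge $\ell\to\ell+1$. The closed sets are therefore $U=\{\ell+1,\dots,L\}$ for $0\le\ell\le L$. For such a set, put
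$$B^*=B_L\cdots B_{\ell+1},\qquad C^*=(W_jB_{j-1}\cdots B_{\ell+1})_{j>\ell}.$$
Then $(x_U,\eta_U)=(B^*,C^*)V_\ell$ and $f^*_{>\ell}(v)=B^*v+D(C^*v)$. So each true layer satisfies (4) and is generic.

For a generic candidate, Theorem 2 gives $(B,C)f_1=(B^*,C^*)V_\ell$ for some $\ell$. The values of $f_1$ and of $V_\ell$ span their spaces, so the two linear maps have the same range. As $(B^*,C^*)$ is injective, $(B,C)=(B^*,C^*)A$ for a linear surjection $A$. Then $Af_1=V_\ell$ and $f_2=f^*_{>\ell}\circ A$. ∎

### A.7 Proof of Corollary 2

Up to additive constants, $\log p$ has the form (3) with $L+1$ nodes. The maps $\iota$ and $\gamma_{ji}$ are as in A.6, and
$$D_i(y)=\log|\det(B_i+dQ_i(y)W_i)|\quad(i\le L),\qquad D_{L+1}=Q_{L+1}.$$
For $i\le L$, the component $\gamma_{L+1,i}$ of $M_i$ is an injective linear image of $Q_i$. Every invariant translation or cut of $M_i$ is therefore one of $Q_i$, so $M_i$ is prime.

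The closed sets are the empty set and the sets $\{\ell+1,\dots,L+1\}$ for $0\le\ell\le L$. For the latter, $\eta_U=C^*V_\ell$, and $C^*$ is injective because $W_{L+1}$ is.

After normalizing $f_1(0)=0$, Theorem 2 gives $\log q(v)=Bv+D(Cv)+\text{const}$. Along a vector of $\ker C$, the derivative of $\log q$ is constant. So $C$ is injective and $U\ne\emptyset$. Thus $Cf_1=C^*V_\ell$ for some $\ell$. Both $f_1$ and $V_\ell$ are onto, so $C$ and $C^*$ have the same range, and $f_1=AV_\ell$ with $A$ invertible.

Conversely, $V_\ell$ satisfies (4) with $B=0$ and $C=C^*$, so it is generic. Suppose its bounded log-profile $D\circ C^*$ has a constant derivative along $\xi$. That constant must be zero. The image of $C^*$ is dense in $H_U$ and $D|_{H_U}$ is reduced, so $C^*\xi=0$ and $\xi=0$. ∎

### A.8 Proof of Theorem 3

(i) Suppose the claim fails for some $\varepsilon$. Take counterexamples that pass tests with $\delta_j\to0$. A subsequence converges locally uniformly to a member of $\mathcal K$. Its extrapolations converge to those of the limit, $G^g(z)$, locally uniformly in $(g,z)$.

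The first test condition gives $G^0=G$. For fixed $g$ and large $j$, the two conditions together provide $z_j,c_j$ with
$$|\widehat G_j^{\,g}(z)-G(z_j+z)-c_j|\le2\delta_j\qquad\text{for }|z|\le1/\delta_j .$$
So $G^g$ is a locally uniform limit of the maps $G(z_j+\cdot)+c_j$, and it lies in $\mathcal H(G)$. The limit is therefore an admissible generic solution, which contradicts the choice of the sequence.

(ii) By uniform continuity of $D$, density of $\iota(\mathbb R^k)$ and compactness of $T$, there is $R$ such that every translate of $D$ is uniformly within $\delta$ of $D(\cdot+\iota z_0)$ for some $|z_0|\le R$. Every generic solution passes the test with this $R$. ∎

## B Background

**(B1) Kronecker–Weyl.** Let $\iota:\mathbb R^k\to T$ be a continuous homomorphism into a torus, and let $F$ be continuous on $T$. The averages of $F\circ\iota$ over growing balls converge to the Haar integral of $F$ over the closure of the image. For $T=\mathbb R^N/\mathbb Z^N$, the image is dense exactly when the rows of $\iota$ are linearly independent over $\mathbb Q$.

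**(B2) Pontryagin duality.** If a continuous function on a compact abelian group is reduced, the characters with nonzero Fourier coefficient generate the dual group. A compact abelian group whose dual is free of finite rank is a torus.

**(B3) Maps between tori.** A continuous map $T\to T'$ fixing $0$ is uniquely the sum of a homomorphism, called its linear part, and a continuous map $T\to\mathfrak t'$ vanishing at $0$. In equal dimensions, its degree is the determinant of the linear part in lattice bases. A map of nonzero degree is onto. If it is $C^1$, its Jacobian determinant integrates to the degree, and so is nonzero somewhere.

**(B4) Hyers (1941).** If $f:\mathbb R^m\to\mathbb R^n$ is continuous and $f(v+g)-f(v)-f(g)$ is bounded, then $f$ is within bounded distance of a linear map.

**(B5) Bochner's criterion** (Levitan and Zhikov 1982). Let $u$ be a bounded continuous function on $\mathbb R^m$ whose translates are relatively compact in the supremum norm. Their closure is a compact connected metrizable abelian group $S$. The map $\kappa(g)=u(\cdot+g)$ is a continuous homomorphism with dense image. Moreover $u=Q\circ\kappa$, where $Q$, the evaluation at $0$, is continuous and reduced.
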